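# Encryption-Free Watermarking at Capacity Against Streaming Adversaries with Any Prescribed Polynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical Watermark hides a message in the Gaussian latent of a diffusion model by secretly rotating a spherical 3-design. Its analysis matches three moments, which leaves open whether designs and rotations can replace cryptography when one key marks many images. We prove that they can, against adversaries of bounded memory. Fix a cosine threshold $\rho\in(0,1)$ and a rate below $-\frac12\log_2(1-\rho^2)$. For large latent dimension $n$ and any prescribed $S\le2^{n^\alpha}$, we construct a stateless watermark whose key consists only of random rotations. Here $\alpha$ is any constant below $\rho^2$, or below $1$ if $\rho>3/5$. An adversary with unlimited time, $S$ bits of memory and no detector access cannot detect the watermark in one pass over $2^{n^\alpha}$ images. Nor can it then remove a message from the extractor's output list while keeping latent cosine at least $\rho$. No hardness assumption is used. The key has $O(n^2S)$ real entries, and extraction takes $S\cdot\mathrm{poly}(n)$ real operations. The rate threshold is optimal, and every finite-key scheme of constant rate needs $\Omega(S)$ key bits when $S\gg n$. The proof rests on a large-deviation bound for rotated designs and on a dilution theorem that amplifies memory lower bounds.

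## 1 Introduction

A latent watermark replaces the initial Gaussian noise of a diffusion model by a sample that carries a message. The provider wants one key for all images, outputs that look unmarked, and messages that survive editing. Gaussian Shading (Yang et al., 2024) needs fresh key material for each image. The PRC watermark (Gunn et al., 2025) reuses its key, but relies on computational assumptions.

Hu et al. (2026) proposed an encryption-free alternative. Their Spherical Watermark maps the message to a spherical 3-design, applies a secret rotation, and draws a chi-square radius. Three moments turn out to be too few: we show that $O(\log n)$ bits of memory and polynomially many latents detect this scheme. The question behind the proposal remains. *Can a design and a secret rotation make a reusable watermark undetectable without any hardness assumption?*

Some resource of the adversary must be bounded, since enough stored images expose any finite key. We bound memory. This covers every classifier whose weights, optimizer state and retained data fit in the bound. The best previous unconditional result we know in this model is the zero-bit pseudorandom code of Ghentiyala & Guruswami (2025). It resists space $n^{3/2-\varepsilon}$ and polynomial time, and its authors name space $n^5$ as an eventual goal.

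We make three contributions.

1. **Designs imply undetectability.** We show that a randomly rotated, slightly noisy $t$-design in $\mathbb R^d$, with $t\le d$, fools any fixed test up to error $e^{-\Omega(t)}$, except with probability $e^{-\Omega(td)}$.
2. **Dilution amplifies memory.** If such samples appear at rate $p$ among Gaussian ones, one-pass detection needs $\Omega(t/p)$ bits of memory or $e^{\Omega(t)}$ samples. The memory bound can therefore far exceed $d^2$.
3. **A watermark at capacity.** We obtain a capacity-achieving watermark for any prescribed polynomial memory bound, and for subexponential bounds as well. Taking signs gives constant-rate binary pseudorandom codes against space $n^K$ for every fixed $K$. The key grows with the memory bound, and we show that at constant rate it must.

## 2 Related Works

Christ & Gunn (2024) introduced pseudorandom codes. Their construction admits quasipolynomial-time attacks, which Christ et al. (2025) avoid under a conjecture on permuted codes of large dual distance. Garg et al. (2025) and Döttling et al. (2025) rule out black-box constructions from generic primitives. Those barriers do not apply when the memory bound is fixed before the scheme. Gesny & Giboulot (2026) study estimation attacks on rotation keys. Lee & Chang (2026) build on an earlier defense in which a secret rotation of a pseudorandom code turns tampering into white noise. Our outer rotation has the same role.

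Moment matching underlies statistical-query lower bounds for hidden directions (Diakonikolas et al., 2017). Pensia et al. (2026) prove memory bounds of up to quadratic order for such problems, under a smoothing condition. Our designs may be non-Gaussian in every direction. Our dilution proof follows the truncation and potential method of Raz (2017) and Garg et al. (2018), with likelihood truncation as in Pensia et al. The new step is an induction over likelihood levels, which gains the factor $1/p$. Rare planted samples also appear in the needle problem (Lovett & Zhang, 2023), but there $O(1/p^2)$ samples let logarithmic memory succeed.

## 3 Method

We write $\gamma$ for the standard Gaussian law and $Z$ for a fresh sample from it. The Gaussian channel, its operator and its capacity are

$$\Gamma_s(x)=sx+\sqrt{1-s^2}\,Z,\qquad T_sf(x)=\mathbb E f(\Gamma_s(x)),\qquad \mathrm{cap}(s)=-\tfrac12\log_2(1-s^2).$$

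Random rotations are Haar distributed on the special orthogonal group. Running times count exact real operations, including sampling.

### 3.1 Problem Formulation

A secret key is drawn once. The stateless randomized procedure Embed maps a message to a latent in $\mathbb R^n$. The procedure Extract maps a latent to a list of messages. Lists are needed in general, because an attacker can average two marked latents.

An **$(S,N)$-adversary** has states $W_i\in\{0,1\}^S$, with $W_0$ fixed, and a free random tape. In each of $N$ rounds it chooses a message from its state, receives a fresh latent for that message, and updates its state by an arbitrary measurable rule. It then chooses a target message $m$ and receives $z^*=\mathrm{Embed}(m)$. Finally it computes a tampered latent $z'$ from $(W_N,z^*)$. It has no access to Extract. Since the generator is public, an adversary that receives images is a special case.

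**Undetectability.** The law of $(W_N,z^*)$ should be close in total variation to its law when all latents are independent Gaussians.

**Traceability.** If $\cos(z^*,z')\ge\rho$, then $\mathrm{Extract}(z')$ should contain $m$. Both editing and inversion error count toward this angle.

**Definition 3.1.** A law on $\mathbb R^d$ is a *Gaussian $t$-design* if it agrees with $\gamma$ on all polynomials of degree at most $t$.

For example, a uniform point of a spherical $t$-design, scaled by an independent radius $r$ with $r^2\sim\chi^2(d)$, is a Gaussian $t$-design.

### 3.2 Methodological Design

Let $\alpha^*(\rho)=\rho^2$ for $\rho\le3/5$ and $\alpha^*(\rho)=1$ for $\rho>3/5$. Given $R<\mathrm{cap}(\rho)$ and $\alpha<\alpha^*(\rho)$, choose positive constants in this order:

- $\rho'<\rho$ and $\lambda<1$ such that $\rho_1=\lambda^2\rho'$ satisfies $R<\mathrm{cap}(\rho_1)$ and $\alpha<\alpha^*(\rho_1)$;
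- $R_1<\mathrm{cap}(\rho_1)$ and $\eta$ such that $(1-9\eta)R_1>R$;
- $a<\alpha^*(\rho_1)$ and $\beta<\alpha$ such that $(1-2\beta)a>\alpha$.

Set
$$L=\lceil n^{2\beta}\rceil,\qquad d=\lfloor n/L\rfloor,\qquad t=\lfloor d^a\rfloor,\qquad M=\lceil(S+1)/\eta\rceil.$$
Lemma 3.4 supplies a public Gaussian $t$-design $\mu^u$ on $\mathbb R^d$ for each $u\in\{0,1\}^{\lceil R_1d\rceil}$, and a decoder Dec. Define $\mathrm{Dec}^*(v)=\mathrm{Dec}(\Gamma_\lambda(\sqrt d\,v/|v|))$, with $\mathrm{Dec}^*(0)=\bot$.

**Watermark Preprocessing.** Encode $m$ with a Reed–Solomon code of length $L$ and dimension $\lfloor(1-9\eta)L\rfloor$, whose symbols have $\lceil R_1d\rceil-t$ bits. This code corrects $4\eta L$ errors. Draw one fresh $t$-bit nonce and prepend it to every symbol, obtaining $u_1,\dots,u_L$.

**Build Phase.** The key consists of independent random rotations: an outer rotation $C_0$ of $\mathbb R^n$, and a *bank* of rotations $C_{\ell,j}$ of $\mathbb R^d$ for $\ell\in[L]$, $j\in[M]$.

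**Runtime Phase.** Embed treats the blocks $\ell\in[L]$ independently. It draws a uniform index $j_\ell\in[M]$. With probability $\eta$ the block is *blank*, and $w_\ell\sim\gamma$. Otherwise

$$X_\ell\sim\mu^{u_\ell},\qquad \omega_\ell=\Gamma_\lambda(X_\ell),\qquad w_\ell=r_\ell\,C_{\ell,j_\ell}\frac{\omega_\ell}{|\omega_\ell|},\qquad r_\ell^2\sim\chi^2(d).$$

The blocks, padded with $n-Ld$ Gaussian coordinates, form $w$. The latent is $C_0w$.

Extract splits $v=C_0^\top z'$ into blocks and computes $\mathrm{Dec}^*(C_{\ell,j}^\top v_\ell)$ for every $(\ell,j)$. Outputs other than $\bot$ are *candidates*. For each nonce that occurs in more than $L/2$ blocks, it takes the first candidate with that nonce in each block and fills missing symbols with zeros. It decodes the resulting Reed–Solomon word and lists the message if decoding succeeds.

### 3.3 Theoretical Analysis

We first state the guarantee for the scheme, then its three ingredients. All proofs are in the Appendix.

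**Theorem 3.1.** *Fix $\rho\in(0,1)$, $0<R<\mathrm{cap}(\rho)$ and $0<\alpha<\alpha^*(\rho)$. There is $\beta>0$ such that the following holds for all large $n$ and all $1\le S\le2^{n^\alpha}$. The scheme carries at least $Rn$ bits and its key has $O(n^2S)$ real entries. Given public parameters of polynomial size, Embed takes time $\mathrm{poly}(n)$, and Extract takes time $S\cdot\mathrm{poly}(n)$ and lists $O(S)$ messages. For every $(S,N)$-adversary with $N\le2^{n^\alpha}$, with probabilities taken over the key and all coins:*

*(a) A single latent for any fixed message has law exactly $\gamma$.*

*(b) The undetectability error is at most $2^{-n^\alpha}$.*

*(c) $\Pr[\cos(z^*,z')\ge\rho\text{ and }m\notin\mathrm{Extract}(z')]\le2^{-n^\beta}$. If $N=0$, the same bound holds with $\mathrm{Extract}(z')\ne\{m\}$ in place of $m\notin\mathrm{Extract}(z')$.*

*(d) On any input independent of the key, the list is empty except with probability $2^{-n^\alpha}$.*

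For a law $\mu$ and a rotation $C$, let $\mu_C$ be the law of $C\,\Gamma_\lambda(X)$ with $X\sim\mu$. The first ingredient passes from moments to arbitrary tests.

**Theorem 3.2 (Rotation).** *For each $\lambda\in(0,1)$ there are $c_1,t_0>0$ with the following property. Let $t_0\le t\le d$, let $\mu$ be a Gaussian $t$-design on $\mathbb R^d$, and let $f:\mathbb R^d\to[0,1]$ be measurable. Then*
$$\Pr_C\big[\,|\mu_C(f)-\gamma(f)|>e^{-c_1t}\,\big]\le e^{-c_1td}.$$

A union bound over memory states would protect one rotation against a small multiple of $td$ bits. To go further we use the blank blocks. Each rotation in the bank is used rarely, so its samples are diluted by true Gaussians.

**Theorem 3.3 (Dilution).** *For each $\lambda\in(0,1)$ there are $c_2,t_0>0$ with the following property. Let $t_0\le t\le d$, $p\in(0,1]$ and $S\le c_2t/p$, and let $C$ be a random rotation of $\mathbb R^d$. Consider a process with $2^S$ states and a fixed initial state. In each round it selects a Gaussian $t$-design $\mu$ as a function of the round and its state. It receives a sample from $(1-p)\gamma+p\mu_C$ and updates its state using this sample and fresh coins. After $N$ rounds it selects one more design and receives an undiluted sample $Y^*\sim\mu_C$. Then $(W_N,Y^*)$ is within total variation $(N+1)e^{-c_2t}$ of its law when all samples come from $\gamma$.*

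The last ingredient provides designs that are also efficient codes.

**Lemma 3.4.** *Fix $\rho_1\in(0,1)$, $0<R_1<\mathrm{cap}(\rho_1)$ and $0<a<\alpha^*(\rho_1)$, and let $t=\lfloor d^a\rfloor$. For large $d$ there are Gaussian $t$-designs $\mu^u$ on $\mathbb R^d$, indexed by $u\in\{0,1\}^{\lceil R_1d\rceil}$, and a decoder Dec such that:*

*(i) For $X\sim\mu^u$, $\mathrm{Dec}(\Gamma_s(X))=u$ with probability $1-o(1)$, uniformly in $u$ and $s\in[\rho_1,1]$.*

*(ii) On any rotation-invariant input with a density, Dec returns $\bot$ except with probability $2^{-t}$.*

*Sampling and decoding take polynomial time, given public parameters of polynomial size.*

Taking signs of the latent gives a binary code.

**Corollary 3.5.** *For all fixed $K$ and $p_0<1/2$ there is a secret-key binary code of length $n$ and constant rate, with polynomial key size and running time in the same model, that has the following properties with error $2^{-n^{\Omega(1)}}$. Its codewords are indistinguishable from uniform strings by $(n^K,2^{n^{\Omega(1)}})$-adversaries. It decodes uniquely after any key-independent channel that flips at most $p_0n$ bits. It rejects any fixed string.*

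## 4 Comparison and Optimality

**Comparison with Spherical Watermark.** The latent of Hu et al. has the form $rCv/\sqrt n$, where $v\in\{\pm1\}^n$, $C$ is orthogonal and $r^2\sim\chi^2(n)$. The classical fourth-moment test for a rotated cube (Frieze et al., 1996) applies to it.

**Proposition 4.1.** *For any fixed $C$ and any law of $v$, independent latents of this form can be distinguished from Gaussians with advantage $1-o(1)$, using $O(\log n)$ bits of memory and $\mathrm{poly}(n)$ samples.*

**Rate and Key Length.** The next statement shows that the rate threshold in Theorem 3.1 is optimal and that finite keys must grow linearly with $S$. Its second part is a unicity-distance argument (Shannon, 1949).

**Proposition 4.2.** *Fix $s\in(0,1)$ and $R>0$. Suppose a scheme carries $Rn$ bits, satisfies Theorem 3.1(a), and recovers each message uniquely from $\Gamma_s(\mathrm{Embed}(m))$ with probability $1-o(1)$. Then $R\le\mathrm{cap}(s)$. If its key has $\kappa$ bits, an adversary with $O(\kappa+n)$ bits of memory and $O(1+\kappa/n)$ latents detects it with advantage $1-o(1)$.*

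For every $s>\rho$, the channel $\Gamma_s$ keeps cosine at least $\rho$ with probability $1-o(1)$. Hence no rate above $\mathrm{cap}(\rho)$ is possible in Theorem 3.1.

## 5 Discussion and Limitations

The memory bound must be chosen in advance, and the provider stores more than the adversary. Proposition 4.2 shows that at constant rate the key cannot be much smaller than the adversary's memory, but we have not closed the polynomial gap between $S$ and $n^2S$. We do not cover detector queries, or repeated passes over data that does not fit in memory.

Robustness is measured in latent space. An attacker who has seen other images may add entries to the extracted list, and we prove no unforgeability statement. The results are asymptotic. We report no experiments and make no claim at current latent sizes. It remains open whether efficient decoding allows $\alpha$ close to $1$ when $\rho\le3/5$.

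## 6 Conclusion

Against one-pass adversaries with a prescribed memory bound, designs and secret rotations can replace encryption at no cost in rate. The order of the design controls how many images one key protects. The number of rotations controls how much memory it withstands.

## Appendix

Appendix A collects standard tools. Appendices B–D prove the three ingredients, Appendix E proves the main theorem, and Appendix F proves the statements of Section 4. Auxiliary symbols are local to each appendix.

## A Standard Tools

Write $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$.

**Gaussian concentration.** If $F$ is 1-Lipschitz, then $F(Z)$ deviates from its mean, and from its median, by $O(\sqrt k)$ in $\|\cdot\|_k$. In $\mathbb R^d$ we also have $\||Z|^2-d\|_k=O(\sqrt{kd})$ for $k\le d$.

**Concentration of rotations** (Meckes, 2019, Theorem 5.17). If $F$ is 1-Lipschitz on $SO(d)$ for the Frobenius norm, then $\Pr[F\ge\mathbb EF+y]\le e^{-(d-2)y^2/24}$.

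**Harnack inequality** (Wang, 1997). For $s\in(0,1)$,
$$\big(T_sg(x+y)\big)^2\le\exp\!\Big(\frac{s^2|y|^2}{1-s^2}\Big)\,T_s(g^2)(x).\tag{1}$$
This is Cauchy–Schwarz applied to the density ratio of $\Gamma_s(x+y)$ and $\Gamma_s(x)$.

## B Proof of Theorem 3.2

**Lemma B.1.** *There is an absolute constant $A\ge1$ with the following property. Let $X$ follow a Gaussian $t$-design on $\mathbb R^d$ with $t\le d$, and let $k$ be even with $2\le k\le t/2$. Then $\||X|-\sqrt d\|_k\le A\sqrt k$. Moreover, if $D$ is closed and $\gamma(D)\ge1/2$, then $\Psi(C)=\|\mathrm{dist}(CX,D)\|_k$ satisfies*
$$\Pr_C[\Psi(C)>A\sqrt k]\le e^{-kd}.$$

*Proof.* We have $||X|-\sqrt d|\le||X|^2-d|/\sqrt d$. The $k$th power of the right side is a polynomial of degree $2k\le t$, so it has its Gaussian expectation. This proves the first claim, which also applies to $Z$.

For random $C$, the vector $CX$ has the law of $|X|Z/|Z|$, which lies at distance $||X|-|Z||$ from $Z$. Also, $\mathrm{dist}(Z,D)$ is 1-Lipschitz with median zero. Hence $(\mathbb E_C\Psi^k)^{1/k}=O(\sqrt k)$. By Markov's inequality, $\Psi=O(\sqrt k)$ on a closed set $\mathcal G$ of Haar measure at least $1/2$.

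Let $F$ be the Frobenius distance to $\mathcal G$. Concentration applied to $-F$ gives $\mathbb EF=O(1)$. Applied to $F$ with $y=9\sqrt k$, it gives $F(C)=O(\sqrt k)$ except with probability $e^{-kd}$. For such $C$, take a nearest $C'\in\mathcal G$ and put $B=C-C'$. Since $|Bx|^k$ is a polynomial of degree $k$,
$$\|BX\|_k=\|BZ\|_k\le\|B\|_F+O(\sqrt k)\,\|B\|_{\rm op}=O(\sqrt k).$$
The last step uses $\|B\|_{\rm op}\le2$. Thus $\Psi(C)\le\Psi(C')+\|BX\|_k=O(\sqrt k)$. ∎

*Proof of Theorem 3.2.* Let $\tau=\sqrt\lambda$, and let $f_j$ be the degree-$j$ Hermite component of $f$. Define
$$P=\sum_{j\le t/2}\lambda^jf_j,\qquad g=T_\tau f-\sum_{j\le t/2}\tau^jf_j.$$
Then $T_\lambda f=P+T_\tau g$ pointwise, $\gamma(P^2)\le1$, and $\gamma(g^2)\le\lambda^{t/2}$. For every $C$ the law of $CX$ is a $t$-design, so $\mathbb EP(CX)=\gamma(f)$ and $\mathbb EP(CX)^2\le1$. Therefore
$$\mu_C(f)-\gamma(f)=\mathbb E\,T_\tau g(CX),\qquad\|T_\tau g(CX)\|_2\le2.\tag{2}$$

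The closed set $D=\{T_\tau(g^2)\le2\lambda^{t/2}\}$ has $\gamma(D)\ge1/2$ by Markov's inequality. Choose $\delta\in(0,1]$ with $e^{\lambda\delta^2/(1-\lambda)}\le\lambda^{-1/4}$. By (1), $(T_\tau g)^2\le2\lambda^{t/4}$ at every point within $\delta\sqrt t$ of $D$.

Let $k$ be the largest even integer at most $\delta^2t/(eA)^2$. For all but an $e^{-kd}$ fraction of rotations, Lemma B.1 and Markov's inequality give
$$\Pr_X[\mathrm{dist}(CX,D)>\delta\sqrt t]\le e^{-k}.$$
Split the expectation in (2) according to this event, and apply Cauchy–Schwarz on it. This yields
$$|\mu_C(f)-\gamma(f)|\le\sqrt2\,\lambda^{t/8}+2e^{-k/2}.$$
Since $k=\Omega(t)$, the theorem follows. ∎

## C Proof of Theorem 3.3

Constants in this appendix depend only on $\lambda$, and $t$ is large. We write $\langle\cdot\rangle$ for the Haar average over $C$.

**Step 1: Bounded likelihoods.** Let $\sigma^2=1-\lambda^2$. The density of $\Gamma_\lambda(x)$ relative to $\gamma$ is
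$$\sigma^{-d}\exp\big(|x|^2/2-|x-\lambda y|^2/(2\sigma^2)\big).$$
For $|x|\le2\sqrt d$ it is at most $H=(e^2/\sigma)^d$. Let $K_C(y)\in[0,H]$ be the part of the density of $\mu_C$ contributed by $|X|\le2\sqrt d$. By Lemma B.1 and Markov's inequality, the omitted mass is $e^{-\Omega(t)}$. Theorem 3.2 therefore gives $\varepsilon=e^{-c_3t}$, with $0<c_3\le c_1/2$, such that every $f:\mathbb R^d\to[0,1]$ satisfies
$$\Pr_C\big[\,|\gamma(f\cdot(K_C-1))|>\varepsilon\,\big]\le e^{-c_1td}.$$

Set
$$\theta=\sqrt\varepsilon,\qquad\Lambda=2H/\theta,\qquad h_j=2^{1-j},\qquad J=\lfloor c_4t\rfloor.$$
Since $\ln\Lambda=O(d)$, we can choose $c_4>0$ so that $\Lambda^Je^{-c_1td}\le\varepsilon$ and $h_J\ge\varepsilon^{1/8}$.

Let $g$ be a function of $C$ with $0\le g\le\Lambda^J$ and $\langle g\rangle\le2$. Then $|\langle g\,\gamma(f\cdot(K-1))\rangle|\le3\varepsilon$ for every $f$ as above. Take for $f$ the indicators of the sets where $\langle g(K(y)-1)\rangle$ is positive and where it is negative. We obtain
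$$\mathbb E_{Y\sim\gamma}\big|\langle g\,(K(Y)-1)\rangle\big|\le6\varepsilon,\qquad\Pr_{Y\sim\gamma}\big[\langle g\,(K(Y)-1)\rangle>\theta\big]\le6\theta.\tag{3}$$
We take $c_2\le c_3/64$. We may assume $N\le\varepsilon^{-1/8}$, since otherwise the claimed bound exceeds one.

**Step 2: A truncated process.** From now on, probabilities refer to the process driven by Gaussian samples. We define functions $V_i,F_i$ of $C$, determined by the state $W_i$, starting from $V_0=F_0=1$. For a function $F$ of $C$, put $F^{[0]}=F$ and $F^{[j]}=F\,\mathbf 1[F>\Lambda^j]$ for $j\ge1$.

Let $Y$ be the sample read in state $W_i$, and let $K$ refer to the design selected in that state. Let $E_i$ be the event that $\langle F_i^{[j]}(K(Y)-1)\rangle\le\theta$ for all $0\le j<J$. Define
$$U_i=F_i\cdot(1-p+pK(Y))\,\mathbf 1_{E_i},\qquad V_{i+1}=\mathbb E[U_i\mid W_{i+1}].$$
Call the state $W_{i+1}$ *heavy* if $\langle V_{i+1}^{[j]}\rangle>h_j$ for some $1\le j\le J$. Put $F_{i+1}=0$ at heavy states, and $F_{i+1}=V_{i+1}-V_{i+1}^{[J]}$ elsewhere. By induction,
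$$0\le F_i\le\min(V_i,\Lambda^J),\qquad\langle V_i\rangle\le1+i\theta\le2,\qquad\langle F_i^{[j]}\rangle\le h_j\quad(0\le j\le J).$$
The construction only removes mass from the true likelihood recursion. Hence $F_i(C)$ is at most the ratio between the probability of state $W_i$ under key $C$ and its probability under Gaussian samples.

**Step 3: Heavy states are rare.** Fix a state $w$ that is heavy at time $i_0$ and level $j$. Let $\mathcal A$ be the set of $C$ for which $V_{i_0}>\Lambda^j$ at that state. This is a fixed set of Haar measure at most $2\Lambda^{-j}\le\theta$. Put
$$x_i=\langle\mathbf 1_{\mathcal A}V_i\rangle,\qquad\Delta_i=\langle\mathbf 1_{\mathcal A}F_i\,(K(Y)-1)\rangle.$$
Then $\langle\mathbf 1_{\mathcal A}U_i\rangle\le x_i+p\Delta_i\mathbf 1_{E_i}$.

We have two bounds on $\Delta_i$. By (3), $\Pr[\Delta_i>\theta\mid W_i]\le6\theta$. On $E_i$, the inequality $F_i\le F_i^{[j-1]}+\Lambda^{j-1}$ gives
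$$\Delta_i\le\langle F_i^{[j-1]}K(Y)\rangle+\Lambda^{j-1}H\cdot2\Lambda^{-j}\le h_{j-1}+2\theta\le4h_j.$$
Thus even an exceptional sample adds at most $4ph_j$, whereas reaching $w$ requires $x_{i_0}>h_j$.

Let $b=\ln(1/\varepsilon)/(16ph_j)$. The two bounds imply
$$\mathbb E\big[e^{bp\Delta_i\mathbf 1_{E_i}}\mid W_i\big]\le\exp\!\Big(\frac{\theta\ln(1/\varepsilon)}{16h_j}\Big)+6\theta\varepsilon^{-1/4}\le1+8\varepsilon^{1/4}.$$
Since $x_{i+1}=\mathbb E[\langle\mathbf 1_{\mathcal A}U_i\rangle\mid W_{i+1}]$, Jensen's inequality gives
$$\mathbb Ee^{bx_{i+1}}\le(1+8\varepsilon^{1/4})\,\mathbb Ee^{bx_i}.$$
Now $x_0\le\theta\le h_j/2$ and $i_0\le\varepsilon^{-1/8}$, so Markov's inequality yields
$$\Pr[W_{i_0}=w]\le2e^{-bh_j/2}=2\varepsilon^{1/(32p)}.$$
There are at most $2^S\le\varepsilon^{-1/(64p)}$ states. At each time, the state is therefore heavy with probability at most $2\varepsilon^{1/64}$.

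**Step 4: Little mass is lost.** By (3), $E_i$ fails with probability at most $6J\theta$. Accounting for this failure, the mean increment in (3), heavy states and the cut at level $J$, we get
$$\mathbb E\langle F_{i+1}\rangle\ge\mathbb E\langle F_i\rangle-12J\theta-6\varepsilon-4\varepsilon^{1/64}-h_J.$$
Hence $\mathbb E\langle F_N\rangle\ge1-Ne^{-\Omega(t)}$. The true law of $(W_N,Y^*)$ has density at least $\langle F_NK(Y^*)\rangle$ relative to its law under Gaussian samples. By (3) and $\langle F_N\rangle\le1+N\theta$, their total variation distance is at most
$$\mathbb E(1-\langle F_N\rangle)_++6\varepsilon\le1-\mathbb E\langle F_N\rangle+N\theta+6\varepsilon.$$
This is at most $(N+1)e^{-c_2t}$ for small enough $c_2$. ∎

## D Proof of Lemma 3.4

A short header carries a seed that randomizes the payload, as in Guruswami & Smith (2016) and Christ & Gunn (2024).

Fix $R_2\in(R_1,\mathrm{cap}(\rho_1))$. Take binary codes of rate $r_0>R_1/R_2$ that efficiently correct a constant fraction $\delta_0$ of errors (Sipser & Spielman, 1996). Choose $0<\delta\le\delta_0/2$ with $(1-2\delta)r_0R_2>R_1$. The first $\lfloor\delta d\rfloor$ coordinates form the header and the rest form the payload. Unused coordinates are independent Gaussians. Each sample uses a fresh uniform seed $\zeta\in\mathbb F_2^k$, where $k=\lceil2t\log_2d\rceil$.

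**Payload.** Choose $\rho_2<\rho_3<\rho_1$ with $R_2<\mathrm{cap}(\rho_2)$. Consider $2^{\lceil R_2\ell\rceil}$ independent Gaussian vectors in $\mathbb R^\ell$, one of which is sent through $\Gamma_s$. As $\ell\to\infty$, the sent vector has cosine at least $\rho_3$ with the output with probability tending to one, uniformly in $s\ge\rho_1$. Each other vector has cosine above $\rho_2$ with probability $2^{-\ell(\mathrm{cap}(\rho_2)-o(1))}$. Fix $\ell$ so that the total failure probability is at most $\delta/2$.

Partition each coordinate into $2^h$ equiprobable intervals, and represent each product cell by its coordinatewise median. As $h\to\infty$, the representative of a vector's cell converges to that vector. Hence, for a large constant $h$, the following code has error at most $\delta$. Its *table* consists of $2^{\lceil R_2\ell\rceil}$ independent uniform cells. To send an index, sample $\gamma$ conditioned on the corresponding cell. To decode, pick the representative of largest cosine.

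Encode $u$ with the binary code and send the result in segments of length $\ell$. Each segment has its own table, whose $O(1)$ bits are public linear forms in $\zeta$.

**Header for $a<\rho_1^2$.** Coordinate $i$ is $(-1)^{g_i(\zeta)}|Z_i|$, where $g_i$ is a public linear form. The decoder selects the first $3k$ header coordinates of magnitude above
$$\tau=\sqrt{2(1-\rho_1^2)\ln d}.$$
It reads their signs as linear equations in $\zeta$. It returns $\bot$ unless there are $3k$ such coordinates and the system has a unique solution.

After $\Gamma_s$, the magnitudes are independent half-normal variables, independent of the seed and the forms. The expected number above $\tau$ is $d^{\rho_1^2-o(1)}\gg k$. Given the magnitudes, each selected sign is wrong with probability at most
$$\exp\!\Big(-\frac{\rho_1^2\tau^2}{2(1-\rho_1^2)}\Big)=d^{-\rho_1^2}.$$
So with probability $1-o(1)$ there are $3k$ equations and all are correct. For uniformly random forms they have rank $k$ except with probability $2^{-2k}$. The law of the selected positions does not depend on $u$ or $s$. Thus all but an $o(1)$ fraction of choices of forms recover $\zeta$ with probability $1-o(1)$, uniformly in $u$ and $s$.

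For a rotation-invariant input, the signs are uniform and independent of the magnitudes. The system is then solvable with probability at most $2^{-2k}$.

**Header for $\rho_1>3/5$ and $a<1$.** Label a vector in $\mathbb R^Q$ by the position of its largest coordinate. On Gaussian inputs, $\Gamma_s$ induces a $Q$-ary symmetric channel on labels. Let $\tau$ be the upper $1/Q$ Gaussian quantile, and let $(X_1,Y_1)$ be a standard Gaussian pair of correlation $s\ge\rho_1$. The label survives with probability at least
$$Q\,\Pr[X_1>\tau,\,Y_1>\tau]\,(1-2/Q)^{Q-1}\ge Q^{-\frac{1-\rho_1}{1+\rho_1}-o(1)}.$$
For the inequality, use Slepian's inequality to reduce to $s=\rho_1$, and integrate the density over $[\tau,\tau+1]^2$. Since $(1-\rho_1)/(1+\rho_1)<1/4$, we can fix $Q=q^2$, with $q$ a large power of two, so that the survival probability is at least $10/\sqrt q$.

We use algebraic-geometry codes, which combine large dual distance with efficient decoding (compare Shpilka, 2009). For each power $G$ of $q$, there is a function field over $\mathbb F_Q$ of genus at most $G$ with more than $D=(q-1)G$ rational places (Garcia & Stichtenoth, 1996). Choose $G$ maximal with $DQ\le\delta d$, so $G=\Theta(d)$. Let $\mathcal C_0\subset\mathcal C_1$ be the one-point codes of length $D$ and degrees $3G$ and $5G$. By Riemann–Roch:

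- any $G$ coordinates of a uniform word of $\mathcal C_0$ are independent and uniform;
- $\dim(\mathcal C_1/\mathcal C_0)=2G$ and $\dim\mathcal C_1\le5G+1$;
- distinct words of $\mathcal C_1$ agree in at most $5G$ positions.

All words with more than $\sqrt{5GD}$ agreements with a received word can be found in polynomial time, given a representation of polynomial size (Guruswami & Sudan, 1999; 2001).

Map seeds injectively to cosets of $\mathcal C_0$ in $\mathcal C_1$. Draw a uniform word from the coset of $\zeta$, and sample $D$ Gaussian vectors conditioned on having these labels. The decoder returns $\bot$ unless exactly one word has at least $5D/\sqrt q>\sqrt{5GD}$ agreements and its coset encodes a seed.

The sent word reaches this threshold with probability $1-o(1)$. Any other word needs at least $4D/\sqrt q$ agreements in positions where it differs from the sent word. These occur independently, each with probability at most $1/(Q-1)$. For large $q$, the union bound over words is
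$$q^{10G+2}\Big(\frac{e\sqrt q}{4(Q-1)}\Big)^{4D/\sqrt q}\le q^{-D/\sqrt q}=2^{-\Omega(d)}.$$
A rotation-invariant input has independent uniform labels, so the same bound applies to its acceptance probability.

**Design property and decoding.** Call each payload segment, header coordinate or labeled header vector a *site*, according to the construction used. Each site reads $O(1)$ linear forms, and labeled vectors read none. For uniformly random forms, every set of $t$ sites reads linearly independent forms, except with probability $d^t2^{O(t)-k}=o(1)$. Fix forms with this property that also satisfy the rank requirement of the first header, when it is used.

In the second header, any $t\le G$ labels are independent and uniform for each fixed seed. So in both constructions, the cells, signs or labels of any $t$ sites are independent and uniform. These sites are therefore jointly standard Gaussian. A monomial of degree at most $t$ meets at most $t$ sites, so $\mu^u$ is a $t$-design.

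With the correct seed, segment errors are pairwise independent and have probability at most $\delta$. By Chebyshev's inequality, their fraction is at most $2\delta$ with probability $1-o(1)$. The binary code then recovers $u$. This proves (i), and the header bounds prove (ii). ∎

## E Proofs of Theorem 3.1 and Corollary 3.5

**Lemma E.1.** *Let $X\sim\mu^u$, $\omega=\Gamma_\lambda(X)$ and $s\in[\rho',1]$. Let $v$ be a positive multiple of $s\,\omega/|\omega|+\sqrt{1-s^2}\,\xi$, where $\xi$ is a uniform unit vector orthogonal to $\omega$. Then $\mathrm{Dec}^*(v)=u$ with probability $1-o(1)$, uniformly in $u$ and $s$.*

*Proof.* Normalize $|v|=\sqrt d$. Realize $\xi$ as the direction of the projection of a fresh Gaussian $Z$ onto $\omega^\perp$, and put $v^\circ=s\omega+\sqrt{1-s^2}\,Z$. Then
$$|v-v^\circ|\le\big||\omega|-\sqrt d\big|+|Z-\sqrt d\,\xi|.$$
Since $\omega$ follows a 4-design, the right side has second moment $O(1)$. Let $F=T_\lambda\mathbf 1[\mathrm{Dec}\ne u]$. The vector $\Gamma_\lambda(v^\circ)$ has the law of $\Gamma_{\lambda^2s}(X)$, so $\mathbb EF(v^\circ)=o(1)$ by Lemma 3.4(i). By (1), for every constant $B$,
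$$\mathbb EF(v)\le O(B^{-2})+e^{O(B^2)}\sqrt{\mathbb EF(v^\circ)}.$$
Let $d\to\infty$ and then $B\to\infty$. ∎

Put $\epsilon_0=LM\big((N+1)e^{-c_2t}+2^{-t}\big)$. Since $t\ge n^{\alpha+\Omega(1)}$, we have $\epsilon_0\le2^{-n^\alpha}$ for large $n$. By averaging, we fix the adversary's random tape throughout.

**Lemma E.2.** *Let $\mathcal J\subseteq[L]\times[M]$. Fix all nonces, the target's indices, $C_0$, and the bank rotations outside $\mathcal J$. Replace every block that uses a rotation in $\mathcal J$ by a fresh Gaussian block. This changes the law of $(W_N,z^*)$ by at most $\epsilon_0$ in total variation.*

*Proof.* Replace one position $(\ell,j)\in\mathcal J$ at a time, conditioning on all other rotations. In each round, block $\ell$ is blank or uses $C=C_{\ell,j}$ with probability $\eta+(1-\eta)/M$. Given this event, the block is obtained by redrawing the radius of a sample from $(1-p)\gamma+p\,\mu^{u_\ell}_C$, where
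$$p\le\frac1{\eta M}\le\frac1S.$$
Redrawing the radius preserves $\gamma$. The design is determined by the round and the state, and the rest of the round can be simulated with fresh coins. The target latent needs at most one undiluted sample. Since $S\le c_2t/p$, Theorem 3.3 bounds each replacement by $(N+1)e^{-c_2t}$. There are at most $LM$ replacements. ∎

*Proof of Theorem 3.1.* The scheme carries $(1-9\eta-o(1))R_1n\ge Rn$ bits. The key has $n^2+LMd^2=O(n^2S)$ entries. Extract calls $\mathrm{Dec}^*$ exactly $LM$ times and lists at most $2M$ messages.

In a single latent, the nonblank blocks use independent Haar rotations and independent chi-square radii. This proves (a). Part (b) is Lemma E.2 with $\mathcal J=[L]\times[M]$. If $v_\ell$ is independent of $C_{\ell,j}$, Lemma 3.4(ii) shows that this rotation produces a candidate with probability at most $2^{-t}$. This proves (d).

For (c), let $w=C_0^\top z^*$ and $v=C_0^\top z'$. We bound three events.

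**Step 1: The attack cannot concentrate on a block.** By Lemma E.2, the triple $(C_0,W_N,z^*)$ is within $\epsilon_0$ of a law under which $C_0$ is independent of $(W_N,z^*)$. Under that law, $(w,v)$ is a uniformly rotated copy of $(z^*,z')$.

A uniform unit vector has squared norm $(1\pm\delta)d/n$ on a given block except with probability $e^{-\Omega(d)}$, for any fixed $\delta>0$. Apply this to $w/|w|$, $v/|v|$ and their normalized sum. It follows that the event
$$\cos(z^*,z')\ge\rho\quad\text{and}\quad\cos(w_\ell,v_\ell)<\rho'\text{ for some }\ell$$
has probability at most $\epsilon_0+Le^{-\Omega(d)}$.

**Step 2: Most blocks decode, whatever the final state.** We use a multi-instance argument in the style of Chung et al. (2020). Call a block *lost* if it is blank or its own rotation does not produce $u_\ell$. Let $E$ be the event that all block cosines are at least $\rho'$ but more than $4\eta L$ blocks are lost. Fix $C_0$ and a value of the final state. Let $\varphi$ be the probability of $E$ over the coins of the target embedding and of extraction, viewed as a function of the bank.

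Run $S+1$ independent trials from this state with one Haar-distributed bank. Condition on the earlier trials and the rotations they used. In the next trial, each block is blank or reuses an index with probability at most $\eta+S/M\le2\eta$, independently of the other blocks.

Now condition also on the indices, the blank pattern and $w$. This determines $v$. For each remaining block the rotation is fresh, so $\omega_\ell$ is independent of $w_\ell$. Given both vectors, the rotation is uniform among those that map the direction of $\omega_\ell$ to that of $w_\ell$. If all block cosines are at least $\rho'$, Lemma E.1 shows that these blocks are lost independently, each with probability $o(1)$.

By Hoeffding's inequality, at most $3\eta L$ blocks are blank or reused and at most $\eta L$ others are lost, except with probability $e^{-\eta^2L}$. Hence
$$\mathbb E\,\varphi^{S+1}\le e^{-\eta^2L(S+1)}.$$
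Apply Markov's inequality and a union bound over the $2^S$ states. Except with probability $e^{-\eta^2L/2}$ over the bank, every state has $\varphi\le e^{-\eta^2L/2}$. So $\Pr[E]\le2e^{-\eta^2L/2}$ in the real experiment, however $W_N$ depends on the key.

**Step 3: Other rotations miss the nonce.** Apply Lemma E.2 with $\mathcal J=\{(\ell,j_\ell):\ell\in[L]\}$, the target's positions. In the modified experiment, the target's nonce is independent of $z'$, $C_0$ and the rotations outside $\mathcal J$, taken together. It is therefore independent of all candidates produced by those rotations. In the real experiment, one of them carries the target's nonce with probability at most $LM2^{-t}+\epsilon_0\le2\epsilon_0$.

Suppose $\cos(z^*,z')\ge\rho$ and none of the three events occurs. Then the word assembled for the target's nonce has at least $(1-4\eta)L>L/2$ correct symbols, so $m$ is listed. If $N=0$, then $z'$ is independent of the rotations outside $\mathcal J$, and they produce no candidates except with probability $\epsilon_0$. At most $L$ candidates remain, so the list has at most one entry. The total failure probability is
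$$O(\epsilon_0)+Le^{-\Omega(d)}+e^{-\Omega(L)}\le2^{-n^\beta}.\qquad∎$$

*Proof of Corollary 3.5.* Apply Theorem 3.1 with $S=\lceil n^K\rceil$ and $\rho=(1-2p_0)/2$. Encode by the sign vector of the latent $z$. Run Extract on the received sign vector $z'$, and reject unless the list has one entry. Pseudorandomness and rejection follow from (b) and (d).

By (a), the magnitudes $|z_i|$ are independent half-normal variables, independent of the signs and hence of the flipped set. Given that set, $\langle z,z'\rangle$ has mean at least $\sqrt{2/\pi}\,(1-2p_0)n$. Concentration gives $\cos(z,z')\ge\rho$ except with probability $e^{-\Omega(n)}$. Part (c) with $N=0$ gives unique decoding. ∎

## F Proofs of the Propositions in Section 4

*Proof of Proposition 4.1.* Before rotation, each coordinate has fourth moment $\mathbb Er^4/n^2=1+2/n\le2$, while the Gaussian value is $3$. The two fourth-moment tensors therefore differ by at least $\sqrt n$ in Frobenius norm. Rotation preserves this norm, so one of the $n^4$ entries differs by at least $n^{-3/2}$.

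Estimate the entries one after another, each from $n^{12}$ fresh samples. Every quartic monomial has second moment $O(n^4)$ under both laws. By Chebyshev's inequality, all estimates are within $n^{-3/2}/4$ of their means with probability $1-o(1)$. Round each term to a multiple of $n^{-2}$, and ignore the exponentially unlikely samples of norm above $n$. All counters then have $O(\log n)$ bits. ∎

*Proof of Proposition 4.2.* Let $m$ be uniform and $z=\mathrm{Embed}(m)$. Data processing gives
$$I(m;\Gamma_s(z)\mid\text{key})\le I(z;\Gamma_s(z))=n\,\mathrm{cap}(s),$$
so $R\le\mathrm{cap}(s)$ by Fano's inequality.

For the attack, draw $m$ uniformly from the random tape. For a key $k$, let $g_k(x)$ be the probability that extraction from $\Gamma_s(x)$ returns exactly $\{m\}$. Call $k$ *sparse* if $\gamma(g_k)\le2^{-Rn/2}$. For each key, the values $\gamma(g_k)$ sum to at most one over all messages. So the true key is sparse with probability $1-o(1)$.

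Let $A_k=\{g_k\ge1/2\}$. By (1), $g_k\ge\frac14e^{-O(\delta^2n)}$ within distance $2\delta\sqrt n$ of $A_k$. For a small constant $\delta$ and a sparse key, this neighborhood has Gaussian measure at most $2^{-Rn/4}$.

Request $q=\lceil16\kappa/(Rn)\rceil+1$ latents for $m$. Round those of norm at most $2\sqrt n$ to a $\delta\sqrt n$-net and store them, using $O(n)$ bits each. Accept if, for some sparse key $k$, at least $q/2$ stored points lie within $\delta\sqrt n$ of $A_k$.

Each watermarked latent lies in the ball and in the true key's set $A_k$ with probability $1-o(1)$. By Markov's inequality, the test then accepts with probability $1-o(1)$. On Gaussian latents it accepts with probability at most $2^{\kappa+q-Rnq/8}=o(1)$. Its memory is $O(qn)=O(\kappa+n)$. ∎
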